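# THE PRICE OF NON PREEMPTION IN SYMMETRIC VEHICLE SHARING RELOCATION WITH A DEADLINE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A vehicle sharing system is rebalanced by carriers of capacity $k$, which must be back at their depot by a deadline $T$. The process is *preemptive* if vehicles may be dropped on the way and picked up again. We determine, up to absolute constants, how much can be lost by forbidding this, when travel times form a symmetric metric and riding costs are proportional to them. If non preemptive carriers may exceed the deadline by a fraction $1/H$, with $H\ge4$, the worst ratio between the two optima is
$$\Theta\!\left(\frac{\kappa\log H}{\log(\kappa\log H)}\right),\qquad \kappa=\min(k,H).$$
The same formula holds with no overtime for integral instances with $T<H$. The upper bound applies to carrier number and carrier riding cost simultaneously, while vehicle riding time grows by a factor of at most 5. We also give a min-cost assignment based algorithm which stays within $O(\kappa\log H/\log 2\kappa)$ of the preemptive optimum in both settings. Its running time is polynomial in the input size and the number of vehicles.

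**Keywords:** Vehicle sharing, routing, preemption, approximation.

## 1 INTRODUCTION

In a one-way *Vehicle Sharing* system, bicycles or cars accumulate at some stations and run out at others. The operator sends *carriers* from a depot to move these *vehicles* from *excess* to *deficit* stations, and has a limited time in which to do so [2, 6, 17]. Quilliot, Deleplanque, Sarbinowski & Wagler [16] formulate this static *Vehicle Sharing Relocation* problem (VSR) with a deadline and three criteria: the number of carriers, their riding cost, and the time the vehicles spend on board. They distinguish two versions:

– *non preemptive* VSR, where a vehicle stays in one carrier from its origin to its destination;

– *preemptive* VSR, where it may be left at a station and collected there, possibly by another carrier.

A central proposal of [16] is to use the second version as a relaxation of the first. The experiments reported there suggest a difference of about 10% between the two optima. This raises the question of how good the relaxation is in general or, for an operator, how much can be saved by organizing transfers.

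Without a deadline, the saving is bounded. For one carrier with a free starting point, Charikar, Khuller & Raghavachari [5] showed that preemption shortens the tour by a factor of at most 4, and gave a constant factor approximation improving on [1, 4]. He & Zhang [11] recently lowered the factor 4 to 2 and the approximation ratio to 3.25. For VSR, [3, 16] give ratios which depend on the capacity; the ratio $1+k$ of [16] assumes an infinite deadline and counts only the carrier riding cost. Held, Könemann & Vygen [12] do combine hand-overs with a deadline, and obtain ratio $O(1+1/\varepsilon)$ with relative overtime $\varepsilon$, but all their items have the same origin and there are no capacities. When each item has its own prescribed destination, large savings from transfers are known [10, 15], and the preemptive makespan has been approximated in [9]. Those lower bounds do not apply to VSR, where any vehicle may fill any deficit. To our knowledge, the worst case saving in VSR with a deadline had not been determined.

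We determine it here for symmetric travel times and proportional riding costs. Let $k$ be the capacity, and allow non preemptive carriers a relative overtime $1/H$. The worst ratio has the order given in the abstract, which includes the following regimes.

| Capacity | Worst ratio |
|---|---|
| $k\le\log H$ | $\Theta(k\log H/\log\log H)$ |
| $\log H\le k\le H$ | $\Theta(k\log H/\log k)$ |
| $k\ge H$ | $\Theta(H)$ |

So the constant bounds of [5, 11] do not survive a hard deadline, even for carriers which hold a single vehicle. A fixed relative overtime $\varepsilon\le1/4$ restores a bound independent of the capacity, and the best such bound is $\Theta(1/\varepsilon)$. Our algorithm achieves $O(1/\varepsilon)$ for the full three-criteria objective.

The proofs use several known tools. Zones defined by the distance to the depot come from [13, 14]. Grouping consecutive items into loads comes from [1, 4], and halving a bipartite multigraph along its cycles is classical [8]. The regret of a walk, and the splitting of walks according to regret, are taken from Friggstad & Swamy [7], who used them to gain a $\log\log$ factor in distance constrained routing. The additional difficulty in VSR is that visiting the stations is not enough: each carrier must deliver exactly what it has collected.

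Section 2 fixes the models, and Section 3 gives lower bounds on the work of a preemptive schedule. Section 4 derives from them the assignment based algorithm, which settles large capacities. Section 5 handles small capacities by rebuilding the routes. Section 6 constructs matching worst case instances.

## 2 PREEMPTIVE AND NON PREEMPTIVE VSR MODELS

### 2.1 Instances and Schedules

**VSR Instances:** We are given a finite station set $X$ with a depot $r$, a symmetric metric $d$ on $X$ (travel time), an integral capacity $k\ge1$ and a deadline $T$. In [16] these are *Depot*, *DIST*, *CAP* and *T-Max*. Each station has an integer $v(x)$, positive at *excess* stations, negative at *deficit* stations and zero at *neutral* ones. These integers sum to zero, are not all zero, and $v(r)=0$.

In a *preemptive schedule*, each carrier leaves $r$ empty and is back, empty, by time $T$. It moves between stations at unit speed, may wait at stations, loads and unloads instantly, and holds at most $k$ vehicles. The stock of station $x$ must go from $\max(v(x),0)$ to $\max(-v(x),0)$. At all times it lies between 0 and a station capacity $C(x)\ge|v(x)|$.

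The schedule is *non preemptive* if loading occurs only at excess stations and unloading only at deficit stations. Waiting is then useless, and the deadline is simply a bound on the length of each tour.

Given non negative coefficients $\alpha,\beta,\delta$, not all zero, both versions read as follows.

**VSR Model:** {*Compute a schedule which minimizes Global-Cost $=\alpha K+\beta\Lambda+\delta W$, where:*

- *$K$ is the number of carriers;*
- *$\Lambda$ is the total distance run by the carriers;*
- *$W$ is the total distance ridden by the vehicles.*}

The optimal values are denoted by $OPT_P(T)$ and $OPT_{NP}(T)$.

**Remark 1.** This is the model of [16] with a symmetric *DIST*, with *COST = DIST* and with no idle cost. If $\lambda_1\,DIST\le COST\le\lambda_2\,DIST$, our upper bounds on *Global-Cost* are multiplied by at most $\lambda_2/\lambda_1$. This factor is at most $\sqrt2$ on the test instances of [16].

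### 2.2 The Price of Non Preemption

Let $H\ge4$. We define two quantities:

- $Price(k,H)$ is the supremum of $OPT_{NP}((1+1/H)T)/OPT_P(T)$, over all coefficients and all preemptively feasible instances of capacity $k$;
- $Price^*(k,H)$ is the supremum of $OPT_{NP}(T)/OPT_P(T)$, over those of these instances in which $d$ and $T$ are integral and $T<H$.

On an integral instance, an overtime smaller than 1 is useless. Hence $Price^*(k,H)\le Price(k,H)$.

Throughout, $\log$ has base 2, constants in $O(\cdot)$ are absolute, and
$$\kappa=\min(k,H),\qquad g=\frac{\kappa\log H}{\log(\kappa\log H)},\qquad \gamma=\frac{\kappa\log H}{\log 2\kappa}.$$
*Polynomial time* means polynomial in the input size and in $\sum_x|v(x)|$.

### 2.3 A Normal Form

Fix a preemptive schedule $\Gamma$ with values $K,\Lambda,W$. We follow its vehicles individually, so that each has a *ride* from an excess station to a deficit station.

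**Lemma 1.** *There is $T'=T/2^i$, with $i\ge0$ integral and $T'\ge2\max\{d(r,x):v(x)\ne0\}$, such that $\Gamma$ can be run within time $T'$ and $N=\Lambda/T'$ satisfies $1/2\le N\le K$.*

**Proof.** If $\Lambda\ge T$, take $T'=T$. Otherwise, delete the periods during which no carrier moves. The schedule now lasts at most $\Lambda$, and we choose $T'$ with $\Lambda\le T'<2\Lambda$. The lower bound on $T'$ holds because every non neutral station is visited. □

Until the end of Section 5, we choose the time unit so that $T'=2H$, and rescale $\beta,\delta$ so that costs are unchanged. We let $\Gamma$ run during $[-H,H]$. Then
$$\Lambda=2NH,\qquad W\le2kNH.$$
A tour is *admissible* if its length is at most $2H+2=(1+1/H)T'$.

To locate a moving carrier, we join any two stations $x,y$ by a segment of length $d(x,y)$, and extend $d$ to the points of these segments by shortest paths. The *slack* of a point $u$ is
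$$s(u)=H+1-d(r,u).$$
It satisfies $|s(u)-s(w)|\le d(u,w)$. Moreover:

- If a carrier of $\Gamma$ is at $u$ at time $t$, then $|t|\le s(u)-1$. (E1)
- A walk from $u$ to $w$, completed by direct moves from and to $r$, is admissible if and only if its length is at most $s(u)+s(w)$. (E2)

A *request* is a pair $(x,y)$, with $x$ excess and $y$ deficit. An *assignment* is a multiset of requests in which each station $x$ occurs $|v(x)|$ times. The *margin* of a request is
$$p(x,y)=s(x)+s(y)-d(x,y)\le2\min(s(x),s(y)).$$
If $p(x,y)\ge0$, the *private tour* $r,x,y,r$ is admissible.

By (E1), a vehicle of $\Gamma$ going from $x$ to $y$ moves only during $[1-s(x),\,s(y)-1]$. So $\Gamma$ induces an assignment whose margins are all at least 2.

## 3 VSR LOWER BOUNDS

Call a carrier of $\Gamma$ *far* if its tour has length at least $H$. There are at most $2N$ far carriers, and the others stay at points of slack greater than $H/2$. For $b>0$, let $Z(b)$ be the zone $\{u:s(u)\le b\}$.

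**Lemma 2.** *The carriers of $\Gamma$ run a total distance of at most $4Nb$ inside $Z(b)$. The non neutral stations of $Z(b)$ lie on at most $2N$ walks of total length at most $4Nb$.*

**Proof.** If $b\le H/2$, only far carriers enter $Z(b)$, and by (E1) only during $[-b,b]$. Take their walks during that interval. If $b>H/2$, concatenate all tours into one walk, of length $2NH\le4Nb$. □

We divide the vehicles into three types:

- *Long* vehicles ride at least $H/4$. There are at most $4W/H\le8kN$ of them.
- *Central* vehicles are not long and use some carrier which is not far. Every point of their rides has slack greater than $H/4$.
- *Remote* vehicles are the others. They use only far carriers.

We measure the difficulty of a request by
$$U(x,y)=\ln\frac{s(x)+s(y)}{p(x,y)}=\ln\Big(1+\frac{d(x,y)}{p(x,y)}\Big).$$

**Explanation:** A request with a small margin occupies a place in a carrier during most of an interval around time 0. Giving time $t$ the weight $1/(1+|t|)$ turns this occupation into a cost of at least $U$.

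**Lemma 3.** *The assignment induced by $\Gamma$ satisfies $\sum U(x,y)\le20kN\ln(H+1)$.*

**Proof.** Every vehicle has $U\le\ln(H+1)$, so the long ones contribute at most $8kN\ln(H+1)$. A central vehicle has $p>H/4$, hence $U\le4d(x,y)/H$. The central vehicles thus contribute at most $8kN$.

Consider a remote vehicle, and put $\sigma=s(x)+s(y)$. It moves during a set $E$ of times, of measure at least $d(x,y)$. This set lies in an interval $I$ of length $\sigma-2$ which contains 0.

For $t\in I$, let $m(t)$ be the measure of $\{t'\in I:|t'|\le|t|\}$. Then $m(t)\ge|t|$, and $m$ carries Lebesgue measure on $I$ to Lebesgue measure on $[0,\sigma-2]$. Therefore
$$\int_E\frac{dt}{1+|t|}\ \ge\ \int_E\frac{dt}{1+m(t)}\ \ge\ \int_{p-2}^{\sigma-2}\frac{dm}{1+m}=\ln\frac{\sigma-1}{p-1}\ \ge\ U(x,y).$$
At most $2kN$ remote vehicles move at any time. Integrating over $[-H,H]$ bounds their contribution by $4kN\ln(H+1)$. □

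## 4 A MIN-COST ASSIGNMENT BASED ALGORITHM

### 4.1 Grouping Requests into Loads

**Lemma 4.** *Given $b,\ell>0$, one can partition the non neutral stations of $Z(b)$ into at most $4N(1+2b/\ell)$ paths of length at most $\ell$. This takes polynomial time and does not require knowing $\Gamma$.*

**Proof.** Suppose that these stations lie on $m\ge1$ walks of total length $\lambda$. A minimum spanning tree on them, for the weights $\min(d,\ell)$, weighs at most $\lambda+(m-1)\ell$.

Delete its edges of weight $\ell$, say $e$ of them. Each remaining tree, of length $w$, yields a spanning path of length at most $2w$. Cut this path into at most $1+2w/\ell$ paths of length at most $\ell$. The total number of paths is at most
$$e+1+2\lambda/\ell+2(m-1-e)\le2m+2\lambda/\ell.$$
Now apply Lemma 2. □

We call these paths *pieces*. Tours *serve* a multiset of requests if they load one vehicle per origin and unload one per destination. They may change the pairing.

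**Lemma 5.** *Consider requests with margins at least $4\ell$ and total distance $D=\sum d(x,y)$. Suppose that their ends lie on $P$ given disjoint pieces of length at most $\ell$. In polynomial time one can serve them by at most $57P+4D/(k\ell)$ admissible non preemptive tours, with vehicle riding time at most $2D$.*

**Proof.** Let $q$ be the largest power of 2 not exceeding $\min(k,\max(1,D/(12P\ell)))$.

Give each request a *pickup token* at its origin and a *delivery token* at its destination. Order the tokens of each kind along each piece, breaking ties arbitrarily. A *job* of size $m$ consists of:

- a set of $m$ pickup tokens on one piece;
- a set of $m$ delivery tokens on one piece;
- a *link*, which is an original request whose two tokens belong to these sets.

Initially, every request is an *active* job of size 1. We maintain that the active pickup sets on a piece are not interleaved, and likewise the active delivery sets.

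*Doubling.* Suppose that the active jobs have size $m<q$. View them as the edges of a bipartite multigraph, with one copy of the pieces for pickups and one for deliveries. Remove cycles until a forest remains, and *retire* the jobs of this forest, which number fewer than $2P$. The jobs on the cycles give every node an even degree.

On each piece, merge the pickup sets of these jobs in consecutive pairs, and do the same for their delivery sets. The jobs now form a 2-regular bipartite multigraph on the merged sets. Split it into two perfect matchings and keep the one with the smaller total link length. Each kept edge defines an active job of size $2m$ with the same link.

This step does not increase the sum of size times link length over all jobs, active or retired. So when the active jobs reach size $q$, that sum is at most $D$. The retired jobs then hold fewer than $2Pq$ pickup tokens.

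*Retired jobs.* For an ordered pair of pieces $(A,A')$ joined by some original request, let $c(A,A')$ be the least distance of such a request. The retired jobs give a feasible solution of a transportation problem on these pairs, whose supplies and demands are the numbers of retired tokens.

Take an optimal basic solution for the costs $c$. It is integral and has fewer than $2P$ positive entries. Cutting the entries into loads of at most $q$ vehicles gives at most $4P$ loads.

For a load from $A$ to $A'$, let $(x,y)$ attain $c(A,A')$. One carrier collects the load by a closed walk from $x$ along $A$, moves to $y$, and delivers it by a closed walk along $A'$. This walk has length at most $d(x,y)+4\ell$, so its tour is admissible by (E2). The riding time of all these loads exceeds the transportation cost by at most $8Pq\ell$.

*Active jobs.* Let a job have link $(x,y)$, and let its two token sets span subpaths of lengths $\lambda$ and $\mu$. It can be served by a closed excursion from $x$ of length at most $e=2\lambda+2\mu+2d(x,y)$. In this excursion, each vehicle rides at most $d(x,y)+2\lambda+2\mu$. Since the sets are not interleaved,
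$$\sum(\lambda+\mu)\le2P\ell,\qquad \sum e\le4P\ell+2D/q.$$

A job with $e>\ell$ gets its own tour, which goes from $y$ to the depot instead of returning to $x$. It is admissible as above.

The other jobs are grouped by pickup piece. Each group has total $e$ at most $2\ell$, and all groups but one per piece have total $e$ greater than $\ell$. For a group, one carrier starts at a link origin $x$, runs a closed walk along the piece and makes the excursions on the way. The length is at most $4\ell\le2s(x)$, so the tour is admissible. The active jobs thus need at most $P+\sum e/\ell$ tours.

*Totals.* We have used at most $9P+2D/(q\ell)$ tours, and $D/(q\ell)\le\max(24P,\,2D/(k\ell))$. The riding time is at most $D+12Pq\ell$, which is at most $2D$ if $q>1$. If $q=1$, no job is retired and all spans are zero, so the riding time is $D$. □

### 4.2 The Algorithm and its Ratio

For a request of margin at least 2, set
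$$\varphi(x,y)=\begin{cases}U(x,y)/\log 2k&\text{if }k\le H,\\ d(x,y)/k&\text{if }k>H.\end{cases}$$
By Lemma 3 in the first case, and by $W\le2kNH$ in the second:

- The assignment induced by $\Gamma$ satisfies $\sum\varphi(x,y)=O(\gamma N)$. (E3)

**Lemma 6.** *Any assignment with margins at least 2 can be served by $O(\gamma N+\sum\varphi(x,y))$ admissible non preemptive tours, with vehicle riding time at most $2\sum d(x,y)$. They can be computed in polynomial time without knowing $\Gamma$.*

**Proof.** If $k>H$, apply Lemmas 4 and 5 with $b=H+1$ and $\ell=1/2$. There are $O(NH)=O(\gamma N)$ pieces, and the claim follows.

Suppose $k\le H$, and put $\rho=2\sqrt k$. Write $\sigma=s(x)+s(y)$, so that $2\le\sigma\le2H+2$. A request with $p\le\sigma/\rho$ has $U\ge\ln\rho$, hence $\varphi\ge1/3$. We give it a private tour.

Put any other request in class $j$ if $2^{j-1}<\sigma\le2^j$. Its ends lie in $Z(2^j)$, and its margin is at least $4\ell$ for $\ell=2^j/(8\rho)$. Lemma 4 gives $O(\rho N)$ pieces for this class. Since $U=-\ln(1-d(x,y)/\sigma)\ge d(x,y)/\sigma$, we have $d(x,y)/\ell\le8\rho\,U(x,y)$.

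Apply Lemma 5 to each of the $O(\log H)$ classes. The total number of tours is
$$O\Big(\sqrt k\,N\log H+\frac1{\sqrt k}\sum U(x,y)\Big).$$
The claim follows from $\log 2k=O(\sqrt k)$. □

We insert these costs into the *Vehicle Min-Cost Assignment* scheme of [16].

**Deadline-MCA Algorithm**

For every $T'=T/2^i$, $i\ge0$, with $T'\ge2\max\{d(r,x):v(x)\ne0\}$:

1. Rescale so that $T'=2H$.
2. Among the assignments with margins at least 2, compute one which minimizes $\sum[(\alpha+2\beta H)\varphi(x,y)+\delta d(x,y)]$. If there is none, skip this $T'$.
3. Serve it through Lemma 6.

Return the cheapest schedule found.

Step 2 is a transportation problem. It is enough to evaluate the logarithms within a constant factor.

**Theorem 1.** *On any preemptively feasible instance of Section 2.1, and for any $H\ge4$, Deadline-MCA returns in polynomial time a non preemptive schedule with deadline $(1+1/H)T$ and Global-Cost $O(\gamma)\cdot OPT_P(T)$. If $d$ and $T$ are integral and $H>T$, this schedule meets the deadline $T$.*

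**Proof.** Take $\Gamma$ optimal, and consider the value $T'$ of Lemma 1. By (E3), the optimum of step 2 is at most $(\alpha+2\beta H)\,O(\gamma N)+\delta W$. Each admissible tour costs at most $\alpha+\beta(2H+2)$, apart from vehicle riding time. By Lemma 6, the output therefore costs
$$O\big(\gamma(\alpha+2\beta H)N+\delta W\big).$$
Finally, $(\alpha+2\beta H)N\le\alpha K+\beta\Lambda$. In the integral case, the overtime $T/H$ is less than 1 in the original unit, so none is used. □

**Remark 2.** Since $OPT_P(T)\le OPT_{NP}(T)$, the ratio holds against both optima. Since $\gamma=O(H)$, a relative overtime $\varepsilon\le1/4$ gives ratio $O(1/\varepsilon)$ for every capacity.

## 5 A ROUTE RECONSTRUCTION ALGORITHM

For small $k$, the ratio $\gamma$ exceeds $g$ by a factor of up to $\log\log H$. We remove this factor by reusing the routes of $\Gamma$.

### 5.1 Regret and Chains

Following [7], the *regret* of a move from $u$ to $w$ is
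$$reg(u,w)=d(u,w)-s(u)+s(w).$$
It is non negative and satisfies the triangle inequality. The regret of a walk is the sum over its arcs. For a walk from $u$ to $w$, it equals the length minus $s(u)$ plus $s(w)$. So (E2) becomes:

- A walk ending at $w$ gives an admissible tour if and only if its regret is at most $2s(w)$. (E4)

Let $\mathcal F$ be a family of walks. *Threads* of $\mathcal F$ are walks made of arcs of $\mathcal F$, where each occurrence of an arc is used at most once by all the threads together. A thread may also be a single node of a walk of $\mathcal F$.

A *$\theta$-chain* is either one thread, or a sequence of threads with ends $(o_1,e_1),\dots,(o_m,e_m)$ such that the walk $o_1,e_1,\dots,o_m,e_m$ has regret at most $\theta$.

**Lemma 7.** *Let $\mathcal F$ consist of $M$ walks of total regret $G$, and let $\theta>0$. Any collection of threads of $\mathcal F$ can be partitioned, in polynomial time, into at most $2M+4G/\theta$ $\theta$-chains.*

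**Proof.** In the directed multigraph formed by $\mathcal F$, replace each thread by one *marked* arc between its ends, possibly a loop. This preserves outdegree minus indegree at every node, and does not increase the total regret. The new multigraph therefore decomposes into at most $M$ walks and some closed walks.

Every node lies on a walk of $\mathcal F$, so the closed walks can be spliced into a fresh copy of $\mathcal F$. We obtain at most $2M$ walks, of total regret at most $2G$, which contain each marked arc once.

Scan each walk. Whenever an arc would bring the regret of the current part above $\theta$, close that part, make the arc a part by itself, and start a new part. This happens at most $2G/\theta$ times, so there are at most $2M+4G/\theta$ parts. By the triangle inequality, the marked arcs of a part form a $\theta$-chain. □

### 5.2 Removing the Transfers

**Lemma 8.** *From $\Gamma$ one can compute in polynomial time a non preemptive schedule with $O(kN\log H/\log\log H)$ admissible tours and vehicle riding time at most $5W$.*

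**Proof.** The long vehicles get private tours, at most $8kN$ in all.

For the central vehicles, concatenate all tours of $\Gamma$ into one closed walk, and take $k$ copies of it. Their total regret is $2kNH$. No arc carries more than $k$ vehicles, so the rides are threads of this family. Lemma 7 with $\theta=H/2$ gives $O(kN)$ chains. One carrier serves each chain, one vehicle at a time. A single thread gives a private tour. Any other chain is admissible by (E4), since it ends at slack greater than $H/4$.

In both cases the vehicles ride no more than in $\Gamma$. It remains to serve the remote vehicles.

Cut the tour of each far carrier at its position at time 0, and reverse the second half. This gives at most $4N$ *half-tours*, all starting at $r$. A half-tour ending at $e$ has length at most $H$, so its regret is at most $H-d(r,e)<s(e)$. For a point $u$ on it, (E1) gives $d(u,e)\le s(u)$, hence $s(e)\le2s(u)$. Thus:

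- A half-tour through $u$ has regret at most $2s(u)$. (E5)

For a remote vehicle going from $x$ to $y$, let $z$ be its position at time 0. The *first part* of its ride, from $x$ to $z$, has length at most $s(x)$. The *second part*, from $z$ to $y$, has length at most $s(y)$. In particular, $s(x)$ and $s(y)$ are at least $s(z)/2$.

Let $\rho=\lceil\sqrt{\log H}\,\rceil\ge2$. For $a=1,\rho,\rho^2,\dots$, *block $a$* consists of the remote vehicles with $a\le s(z)<\rho a$. There are $O(\log H/\log\log H)$ non empty blocks. Fix one and set $\theta=a/2$. All its origins and destinations have slack at least $\theta$.

– **Step 1: Exceptional vehicles.**

A vehicle of the block whose ride is not contained in $Z(2\rho a)$ rides at least $\rho a$ inside that zone. By Lemma 2, there are at most $8kN$ such vehicles. Give them private tours.

By (E5), the other vehicles use only half-tours of regret at most $4\rho a$. Let $\mathcal F$ consist of $k$ copies of every such half-tour. It has at most $4kN$ walks, and we denote its total regret by $G_a$. The first parts and the reversed second parts are threads of $\mathcal F$.

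At most $G_a/\theta$ of these vehicles have $reg(x,z)>\theta$. Give them private tours as well.

– **Step 2: Chaining the deliveries.**

Apply Lemma 7 to the reversed second parts of the remaining vehicles. We get at most
$$J=8kN+4G_a/\theta$$
chains. A chain with one thread is served by a private tour.

Any other chain involves vehicles $1,\dots,m$ such that the walk $y_1,z_1,\dots,y_m,z_m$ has regret at most $\theta$. Since $s(z_m)\ge\theta$:

- The portion of this walk from $y_i$ to $z_m$ has length at most $\theta+s(y_i)-s(z_m)\le s(y_i)$. (E6)

Let $w_i$ be the distance ridden by vehicle $i$ in $\Gamma$. Let $f$ be the first index such that $w_1+\dots+w_f>s(y_f)/2$, with $f=m+1$ if there is none.

If $f>1$, one carrier visits $y_1,\dots,y_{f-1}$ and fetches each vehicle $i<f$ by a round trip from $y_i$ to $x_i$. The regret of its walk is at most
$$\theta+2(w_1+\dots+w_{f-1})\le2s(y_{f-1}),$$
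so the tour is admissible.

– **Step 3: Shifting the destinations.**

If $f\le m$, replace the requests of vehicles $f,\dots,m$ by
$$(x_f,y_{f+1}),\ \dots,\ (x_{m-1},y_m)\quad\text{and}\quad(x_m,y_f).$$
By (E6), $d(x_m,y_f)\le d(x_m,z_m)+s(y_f)\le s(x_m)+s(y_f)$. So the last request can be given a private tour. Each of the others satisfies
$$reg(x_i,y_{i+1})\le reg(x_i,z_i)+reg(z_i,y_{i+1})\le2\theta.$$

Using (E6) twice, the total distance of the new requests is at most
$$\sum_{i\ge f}d(x_i,z_i)+2s(y_f)\ \le\ \sum_{i\ge f}w_i+4\sum_{i\le f}w_i.$$
All vehicles will be carried directly. The riding time of the whole chain is thus at most $5\sum_iw_i$.

– **Step 4: Chaining the shifted requests.**

Add to $\mathcal F$ the walks $y_1,z_1,\dots,y_m,z_m$ of the chains with $m\ge2$. The new family has at most $4kN+J$ walks and total regret at most $G_a+J\theta$.

Represent the request $(x_i,y_{i+1})$ by the first part of ride $i$, followed by the arc from $z_i$ to $y_{i+1}$. These walks are threads of the new family. Lemma 7 partitions them into at most $7J$ chains.

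For each chain, one carrier serves the requests in order by direct moves. Its walk has regret at most $2\theta$: by Step 3 for a single thread, and by definition otherwise. It ends at slack at least $\theta$, so the tour is admissible by (E4).

– **Counting the tours.**

Block $a$ uses $O(kN+G_a/a)$ tours. A half-tour of regret $u$ contributes to $G_a$ only when $a\ge u/(4\rho)$. The sum of $u/a$ over these blocks is at most $8\rho$. Hence $\sum_aG_a/a\le32\rho kN$, and the total number of tours is
$$O\big(kN(\log H/\log\log H+\rho)\big)=O(kN\log H/\log\log H).\qquad\square$$

**Theorem 2.** *Consider an instance of Section 2.1, a preemptive schedule with deadline $T$ and values $K,\Lambda,W$, and $H\ge4$. From this schedule one can compute, in polynomial time, a non preemptive schedule with deadline $(1+1/H)T$ and values*
$$K'=O(g)\,K,\qquad \Lambda'=O(g)\,\Lambda,\qquad W'\le5W.$$

**Proof.** Lemma 6 and (E3) give a schedule with $O(\gamma N)$ tours. Lemma 8 gives one with $O(kN\log H/\log\log H)$ tours. Both have riding time at most $5W$. Keep the one with fewer tours.

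If $k>H$, then $\gamma\le H\le2g$. If $k\le H$, then $\max(\log2k,\log\log H)\ge\frac12\log(k\log H)$. In both cases we have $O(gN)$ tours, each of length at most $5T'/4$. It remains to recall that $N\le K$ and $NT'=\Lambda$. □

## 6 WORST CASE INSTANCES

We now return to unscaled times.

**Lemma 9.** *Let $c,L\ge1$ be integers with $c\le k$. There is an integral instance of capacity $k$, with $T<(10cL)^L$, such that:*

- *some preemptive schedule uses $3cL$ carriers;*
- *every non preemptive schedule with deadline $T$ has at least $c^2L^2$ tours of length at least $3T/4$.*

**Proof.** *Construction.* Put $B=(2c+2)L+1$. For $j=1,\dots,L$, put $\eta_j=B^{L-j}$ and $\Delta_j=L\eta_j$.

We build a graph whose nodes have a *height* $h$. The length of an edge is the difference between the heights of its ends, and $d$ is the shortest path distance. Level $j$ has neutral *hubs* $a_{j,0},\dots,a_{j,c}$, where $a_{j,i}$ has height $(2(c-i)+2)\Delta_j$. For each $i=1,\dots,c$, it also has:

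- a *group* $X_{j,i}$ of $cL$ excess stations with $v=1$ and height $(2(c-i)+3)\Delta_j$, each adjacent to $a_{j,i-1}$ and $a_{j,i}$;
- a neutral *gate* $b_{j,i}$ of height $\Delta_j$, adjacent to $a_{j,i}$ and, if $j<L$, to $a_{j+1,0}$;
- a deficit station $y_{j,i}$ with $v=-cL$ and height $\Delta_j-\eta_j$, adjacent only to $b_{j,i}$.

All station capacities are $cL$. The depot is $r=a_{1,0}$, and $T=2R$ with $R=h(r)$. Since $B\le5cL$, we have $T<2B^L\le(10cL)^L$.

Every node is reached from $r$ by a descending path, so $d(r,u)=R-h(u)$. We also have $d(u,w)\ge|h(u)-h(w)|$, and
$$h(a_{j+1,0})=(B-1)\eta_{j+1}<\eta_j.\tag{E7}$$

*A preemptive schedule.* All carriers leave at time $-R$ and descend at full speed, reaching any node $u$ on their way at time $-h(u)$. They finally return by shortest paths. There are three teams of $cL$ carriers.

- The *collectors* pass through all hubs, using gate $b_{j,c}$ between levels. In each group they visit different stations, load one vehicle each, and unload it at the next hub.
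- The *trucks* number $L$ for each index $i$. At every level $j$, these $L$ trucks load $c$ vehicles each at $a_{j,i}$, unload them at $b_{j,i}$, and go on to the next level.
- The *shuttles* number one per gate. The shuttle of $b_{j,i}$ arrives at time $-\Delta_j$ and makes $L$ round trips to $y_{j,i}$, with $c$ vehicles each time. It finishes at time $-\Delta_j+2L\eta_j=\Delta_j$ and reaches the depot at time $R$.

*Non preemptive schedules.* Order the pairs $(j,i)$ lexicographically, and let $y=y_{j,i}$. We claim that no tour of length at most $T$ visits both $y$ and a station $x$ of a later group.

A shortest path from $y$ to $x$ goes to $b_{j,i}$, and then to $a_{j+1,0}$ or to $a_{j,i}$. In the first case its length is at least
$$\eta_j+\Delta_j+h(x)-2h(a_{j+1,0})=h(x)+h(y)+2\big(\eta_j-h(a_{j+1,0})\big).$$
In the second case, since $h(a_{j,i})\ge h(x)+\Delta_j$, its length is at least
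$$\eta_j-\Delta_j+2h(a_{j,i})-h(x)\ \ge\ h(x)+h(y)+2\eta_j.$$
With (E7), both cases give $d(x,y)>h(x)+h(y)$. A tour through $x$ and $y$ is therefore longer than $2R$, which proves the claim.

So $y_{j,i}$ can receive vehicles only from its own group and earlier ones. By induction, the earlier groups are exhausted by their own deficit stations. Hence $y_{j,i}$ receives exactly the vehicles of $X_{j,i}$. By the claim again, no tour carries vehicles from two different groups.

Suppose that a tour carries two vehicles of $X_{j,i}$. Their origins are at distance at least $2\Delta_j$, and both are visited before the last delivery at $y$. The length of the tour is then at least
$$2(R-h(y))+2\Delta_j>2R.$$
So each of the $c^2L^2$ vehicles needs its own tour. That tour has length at least $2(R-\Delta_1)\ge3T/4$. □

**Theorem 3 (Price of Non Preemption).** *In the model of Section 2.1, for all $k\ge1$ and $H\ge4$, both $Price(k,H)$ and $Price^*(k,H)$ are*
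$$\Theta\!\left(\frac{\kappa\log H}{\log(\kappa\log H)}\right),\qquad\kappa=\min(k,H).$$
*The lower bound holds for the carrier number alone, and for the carrier riding cost alone.*

**Proof.** Theorem 2 gives $Price^*\le Price=O(g)$.

If $H<10$, then $g$ is bounded. An instance with one vehicle, three stations at mutual distance 1 and $T=3$ shows that $Price^*\ge1$.

If $H\ge10$, take $c=\min(k,\lfloor H/10\rfloor)$, so that $\kappa/20\le c\le\kappa$. Let $L$ be the largest integer with $(10cL)^L\le H$. Then $1\le L\le\log H$, and maximality gives
$$\log H<(L+1)\log\big(10c(L+1)\big)\le2L\log(20\kappa\log H)\le12L\log(\kappa\log H).$$

The instance of Lemma 9 has $T<H$. With $\delta=0$, it satisfies
$$OPT_P(T)\le3cL(\alpha+\beta T),\qquad OPT_{NP}(T)\ge\tfrac34c^2L^2(\alpha+\beta T).$$
The ratio is at least $cL/4\ge g/960$. □

**Remark 3.** An algorithm which returns non preemptive schedules with overtime $1/H$ cannot guarantee a ratio below $Price(k,H)$ against the preemptive optimum, or against any lower bound on it. In this sense, *Deadline-MCA* is optimal up to a constant when $k\ge\log H$, and up to $O(\log\log H)$ for every $k$. This does not exclude better ratios against $OPT_{NP}$, obtained from lower bounds which use non preemption.

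## 8 CONCLUSION

We have determined, up to constants, the worst case quality of preemption as a relaxation of VSR, for symmetric travel times and proportional costs. Under a hard deadline, transfers may divide the fleet by an unbounded factor, even with unit capacity. With a small relative overtime $\varepsilon$, their benefit is $O(1/\varepsilon)$, and a vehicle driven algorithm achieves this bound without any transfer.

Three questions remain. Can the ratio $g$ be reached in polynomial time for small capacities, when no preemptive schedule is given? Can an algorithm which is allowed to use transfers approximate $OPT_P$ much better? And what is the price of non preemption in the Euclidean plane, where the experiments of [16] were made?

## REFERENCES

[1] ANILY S & BRAMEL J. 1999. Approximation algorithms for the capacitated traveling salesman problem with pickups and deliveries. *Naval Research Logistics*, **46**: 654–670.

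[2] BENCHIMOL M, BENCHIMOL P, CHAPPERT B, DE LA TAILLE A, LAROCHE F, MEUNIER F & ROBINET L. 2011. Balancing the stations of a self service "bike hire" system. *RAIRO Operations Research*, **45**: 37–61.

[3] BSAYBES S, KRUMKE SO, QUILLIOT A, WAGLER AK & WEGENER JT. 2015. ReOpt: an algorithm with a quality guaranty for solving the static relocation problem. arXiv:1511.02751.

[4] CHALASANI P & MOTWANI R. 1999. Approximating capacitated routing and delivery problems. *SIAM Journal on Computing*, **28**: 2133–2149.

[5] CHARIKAR M, KHULLER S & RAGHAVACHARI B. 2001. Algorithms for capacitated vehicle routing. *SIAM Journal on Computing*, **31**: 665–682.

[6] CHEMLA D, MEUNIER F & WOLFLER CALVO R. 2013. Bike sharing systems: solving the static rebalancing problem. *Discrete Optimization*, **10**(2): 120–146.

[7] FRIGGSTAD Z & SWAMY C. 2014. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. *Proc. 46th ACM Symposium on Theory of Computing*, 744–753.

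[8] GABOW HN. 1976. Using Euler partitions to edge color bipartite multigraphs. *International Journal of Computer and Information Sciences*, **5**: 345–355.

[9] GØRTZ IL, NAGARAJAN V & RAVI R. 2011. Minimum makespan multi-vehicle dial-a-ride. arXiv:1102.5450.

[10] GUPTA A, HAJIAGHAYI M, NAGARAJAN V & RAVI R. 2007. Dial a ride from k-forest. arXiv:0707.0648.

[11] HE J & ZHANG G. 2026. A better approximation algorithm for k-delivery traveling salesman problem. arXiv:2611.40818.

[12] HELD S, KÖNEMANN J & VYGEN J. 2018. Vehicle routing with subtours. arXiv:1801.04991.

[13] KHULLER S, MALEKIAN A & MESTRE J. 2011. To fill or not to fill: the gas station problem. *ACM Transactions on Algorithms*, **7**(3).

[14] NAGARAJAN V & RAVI R. 2012. Approximation algorithms for distance constrained vehicle routing problems. *Networks*, **59**: 209–214.

[15] NAKAO Y & NAGAMOCHI H. 2008. Worst case analysis for pickup and delivery problems with transfer. *IEICE Transactions on Fundamentals*, **E91-A**(9).

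[16] QUILLIOT A, DELEPLANQUE S, SARBINOWSKI A & WAGLER A. 2017. Network flow oriented approaches for vehicle sharing relocation problems. *Pesquisa Operacional*, **37**(3): 455–486.

[17] RAVIV T, TZUR M & FORMA I. 2013. Static repositioning in a bike-sharing system: models and solution approaches. *EURO Journal on Transportation and Logistics*, **2**(3): 187–229.
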